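# The Exact Cost of Approximate Subproblem Solutions in Working Set Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Working set algorithms rarely solve their subproblems exactly. For BlitzWS, Johnson and Guestrin (2018) proved that a relative tolerance $\epsilon$ reduces the guaranteed progress by only a factor $1-\epsilon$, provided the solver also passes a test on its dual progress. We determine how far this result can be improved. The bound is tight, and without the second test BlitzWS can stall forever once $\epsilon$ exceeds its progress parameter. No better choice of working sets restores the guarantee. With the gap test alone, a tolerance $\epsilon\le 1/2$, and equivalence regions of small radius $r$, the optimal worst-case number of iterations for reducing a gap $\Delta_0$ fourfold is $\sqrt{2\epsilon\Delta_0}/r$, to within five. The lower bound applies even to working sets that contain 99% of the constraints. We also find the exact cost of partially relaxing the second test, and we identify a class of solvers for which it can be removed.

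## 1 Introduction

A working set algorithm makes two decisions during each iteration: which terms to put in the subproblem, and when to stop solving it. A common answer to the second question is to stop once the subproblem's duality gap is a fixed fraction $\epsilon$ of the overall gap (Massias et al., 2017, 2018).

BlitzWS (Johnson and Guestrin, 2018) comes with a theory for both decisions. Given a progress parameter $\xi$, it keeps the objective unchanged inside a capsule whose radius is of order $\xi^{3/2}\sqrt\Delta$, where $\Delta$ is the current gap. Each iteration then removes a fraction $(1-\epsilon)\xi$ of the gap, for any subproblem solver. Thus $\xi$ and $\epsilon$ appear to be independent choices, and the algorithm tunes them over $[10^{-6},1]$ and $[0.01,0.7]$, respectively.

This guarantee assumes a second termination condition, which concerns dual progress. The condition is absent from the algorithm's model of solver time, and one might hope that it is only a convenience of the proof.

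We show that the condition determines the order of the convergence rate. Take regions of radius $\xi^{3/2}\sqrt{2\Delta_0}$, and suppose $3\xi\le\epsilon\le1/2$. With both conditions, $O(1/\xi)$ iterations reduce the gap fourfold. With the gap test alone, the optimal worst-case count is

$$\sqrt{\epsilon}\;\xi^{-3/2}\ \pm\ 5 .$$

A small modification of BlitzWS attains this count. The matching lower bound allows working sets chosen with full knowledge of the solution, and iterates that combine all previous answers. It also covers deterministic algorithms that form arbitrary iterates using any prescribed number of passes over the data.

In §2, we review BlitzWS and find its worst-case progress with and without the second condition. In §3, we relax this condition by an adjustable amount and give an algorithm for the relaxed setting. In §4, we prove that this algorithm is optimal. In §5, we describe solvers that avoid the lower bound. We discuss conclusions in §6. Proofs are in the appendices.

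## 2 BlitzWS with approximate subproblem solutions

In this section, we review the algorithm and then illustrate the main difficulty on a problem with two variables.

### 2.1 Overview of BlitzWS

The task is to minimize $f=\psi+\sum_{i=1}^m\phi_i$. All functions are convex and lower semicontinuous, $\psi$ is 1-strongly convex, and each $\phi_i$ is piecewise. A constraint is a term whose pieces are $0$ and $+\infty$. We write $f^\star$ for the minimum.

After iteration $t$, BlitzWS holds a point $y_t$ and a lower bound on $f$,

$$q_t(x)=L_t+\tfrac12\|x-x_t\|^2 .$$

This bound is the sum of a quadratic minorant of $\psi$ and affine minorants of the $\phi_i$. The gap is $\Delta_t=f(y_t)-L_t$.

Subproblem $t$ minimizes a function $f_t$ in which each term outside the working set is replaced by one of its pieces. The working set consists of the terms whose replacement would violate one of three requirements:

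- **(C1)** The piece equals $\phi_i$ on the equivalence region.
- **(C2)** The piece lower bounds $\phi_i$.
- **(C3)** The piece upper bounds the affine minorant of $\phi_i$ used in $q_{t-1}$.

Hence $f_t=f$ on the region, and $q_{t-1}\le f_t\le f$ everywhere.

To describe the region, write $x,y,\Delta$ for $x_{t-1},y_{t-1},\Delta_{t-1}$. Let $d=\|x-y\|$ and $D=d^2/(2\Delta)\le1$. For $\beta\in(0,1/2)$, let $B(\beta)$ be the open ball with center $\beta x+(1-\beta)y$ and radius

$$\tau(\beta)=\beta\sqrt{2\Delta}\left[D+\frac{1-D}{1-\beta}-\frac{1-\xi}{1-2\beta}\right]_+^{1/2}. \tag{1}$$

BlitzWS uses an open capsule that contains all of these balls. The capsule is centered on the line through $y$ and $x$, and its radius is $\sup\tau(\beta)$. Its two tips lie at signed distances $\inf(\beta d-\tau(\beta))$ and $\sup(\beta d+\tau(\beta))$ from $y$, where $\beta$ ranges over values with $\tau(\beta)>0$.

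**Lemma 2.1 (Capsule geometry).** *If $\xi\le1/2$, the capsule's radius is at most $\xi^{3/2}\sqrt{2\Delta}$. If $D\ge\xi$, the capsule lies in the half-space $\{p:\langle p-y,x-y\rangle>0\}$ and contains an open ball tangent to its boundary at $y$.*

We prove this in Appendix A.

### 2.2 The two termination conditions

The solver returns a point $z_t$ and a lower bound $q_t'(x)=L_t'+\frac12\|x-x_t'\|^2$ on $f_t$, of the form above. BlitzWS requires

$$f_t(z_t)-L_t'\le\epsilon\Delta_{t-1}, \tag{T1}$$

$$L_t'-L_{t-1}\ge(1-\epsilon)\tfrac12\|z_t-x_{t-1}\|^2. \tag{T2}$$

It then sets $q_t=q_t'$ and lets $y_t$ minimize $f$ on $[y_{t-1},z_t]$. Theorem 4.2 of Johnson and Guestrin (2018) gives

$$\Delta_t\le\bigl(1-(1-\epsilon)\xi\bigr)\Delta_{t-1}. \tag{2}$$

In that paper, $q_t'$ is built from subgradients at $z_t$. We call such an answer *tangent*. Our positive results do not need tangency. Our examples in this section are tangent, as is our lower bound for the gap test with $\epsilon\le1/2$.

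### 2.3 Stalling on a simple constrained problem

Suppose that $\xi<\epsilon<1$ and that we drop (T2). Write points of the plane as $(s,u)$. Choose $y_0=(s_0,u_0)$ with positive entries and $\frac12\|y_0\|^2=\xi$, taking $s_0$ so small that $\|y_0\|^2<u_0\sqrt{2\epsilon}$. With $\Lambda=(1-\xi)/s_0$, consider

$$\text{minimize}\quad \tfrac12\|x\|^2+\Lambda s\qquad\text{s.t.}\quad s\ge0,\quad\langle y_0,x\rangle\le\|y_0\|^2 .$$

Then $f^\star=0$ and $f(y_0)=1$. Initialize the affine minorants of the two constraints as $-\Lambda s$ and $0$, so that $q_0(x)=\frac12\|x\|^2$.

The first constraint enters the working set by (C3). The second is omitted, since by Lemma 2.1 it holds throughout the capsule. The solver may return $z_1=(0,\sqrt{2\epsilon})$ and $q_1'=q_0$. This answer is tangent and satisfies (T1).

The omitted constraint is tight at $y_0$ and violated at $z_1$, so the line search cannot move. The state is unchanged, and the same iteration can repeat forever.

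### 2.4 Worst-case progress of BlitzWS

The threshold $\epsilon=\xi$ in this example is exact.

**Theorem 2.2 (Sharp bounds for BlitzWS).** *Let $\xi,\epsilon\in(0,1)$.*

1. *Under (T1) alone, $\Delta_t\le(1-\xi+\epsilon)\Delta_{t-1}$. If $\epsilon\le\xi$, no smaller factor is valid. If $\epsilon>\xi$, the algorithm can remain at a suboptimal point forever.*
2. *Under (T1) and (T2), the factor in (2) cannot be reduced. Moreover, if $\epsilon\ge\xi$, then for every $T$ and every positive $\varrho<1-(1-\epsilon)\xi$, some run has $\Delta_t=\varrho^t\Delta_0$ for all $t\le T$.*

*Up to translation, all of the examples are minimum norm problems with linear constraints.*

We prove Theorem 2.2 in Appendix B.

## 3 Guaranteeing progress with a weaker termination condition

The stall in §2.3 occurs because $y_0$ lies on the boundary of the capsule. That is easy to repair. We now ask how much progress a repaired algorithm can guarantee.

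### 3.1 Relaxing the dual progress condition

Given a slack $\sigma\in(0,\epsilon]$, we replace (T2) with

$$[L_t'-L_{t-1}]_+\ge(1-\epsilon)\left(\tfrac12\|z_t-x_{t-1}\|^2-\sigma\Delta_{t-1}\right). \tag{R}$$

Condition (T2) implies (R) for every $\sigma$. When $\sigma=\epsilon$, condition (R) follows from (T1), because $f_t(z_t)\ge q_{t-1}(z_t)$. Thus $\sigma$ interpolates between the original stopping rule and the gap test alone.

Our results depend on three constants:

$$\mu=\min\{\sigma,1-\epsilon\},\qquad\lambda=1-\epsilon+\mu,\qquad\kappa=\frac{\lambda}{\sqrt{2\mu}} .$$

Note that $2\mu\le\lambda\le1$. For the gap test alone with $\epsilon\le1/2$, we have $\mu=\epsilon$ and $\lambda=1$.

### 3.2 Algorithm definition and convergence guarantee

**Algorithm 1.** During iteration $t$, given a radius $r$:

1. Let $\bar\theta=\kappa r/\bigl((1-\epsilon)\sqrt{\Delta_{t-1}}\bigr)$. The equivalence region consists of all points within distance $r$ of the segment from $y_{t-1}$ to $y_{t-1}+\bar\theta(x_{t-1}-y_{t-1})$.
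2. Form $f_t$ using (C1)–(C3). Run the solver until (T1) and (R) hold.
3. Let $y_t$ minimize $f$ on $[y_{t-1},z_t]$. Let $q_t$ be whichever of $q_{t-1}$ and $q_t'$ has the larger minimum.

**Theorem 3.1 (Guaranteed progress of Algorithm 1).** *If $r^2\le2\mu^3\Delta_{t-1}$, then*

$$\Delta_t\le\Delta_{t-1}-\kappa r\sqrt{\Delta_{t-1}}+\tfrac12r^2 .$$

*In particular, fix $r$ with $8r^2<\mu^3\Delta_0$, and define*

$$T^\star=\frac{\sqrt{\Delta_0}}{\kappa r}=\frac{\sqrt{2\mu\Delta_0}}{\lambda r}.$$

*Then the gap falls to $\Delta_0/4$ within $T^\star+1+2/\lambda^2$ iterations.*

We prove Theorem 3.1 in Appendix C.

To compare with (2), take $r=\xi^{3/2}\sqrt{2\Delta_{t-1}}$ with $\xi\le\mu$. The guaranteed relative progress is $\lambda\xi\sqrt{\xi/\mu}-\xi^3$. When $\mu=\xi$, this is at least $(1-\epsilon)\xi$, so a slack of $\xi$ preserves the original guarantee. Beyond this point, the guarantee loses a factor of order $\sqrt{\mu/\xi}$. We next show that this loss is unavoidable, including its constant.

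## 4 A matching lower bound for all working set rules

### 4.1 Algorithms covered by the bound

We consider minimizing $\psi$ subject to $m$ linear constraints $Ax\le b$. During iteration $t$, an algorithm names an arbitrary working set, receives the solver's answer, and names a feasible point $y_t$. It need not use equivalence regions or obey (C3).

Some restriction is necessary, since otherwise the algorithm could ignore the solver and compute the solution itself. We allow either of two types:

- *Hull algorithms* may know the entire problem and its solution. Each $y_t$ lies in the affine hull of $y_0$, $x_0$, and all points $z_i,x_i'$ returned so far.
- *$N$-product algorithms* are deterministic and may name any feasible $y_t$. They know $\psi$, $b$, $y_0$, and $q_0$. They may compute up to $N$ products of $A$ or $A^{\mathsf T}$ with vectors of their choice.

BlitzWS and Algorithm 1 are hull algorithms. The second type permits inspecting constraints and running first-order methods on the full problem. The number $N$ is arbitrary, but it is fixed before the instance is chosen.

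For both types, conditions (T1) and (R) refer to the best lower bound among $q_0$ and the solver's earlier answers.

### 4.2 Exact iteration complexity

**Theorem 4.1 (Lower bound).** *Let $0<\sigma\le\epsilon<1$, let $8r^2<\mu^3\Delta_0$, and let $\alpha\in(0,1/2)$. For every algorithm of either type, there exist an instance with initial gap $\Delta_0$ and a solver with the following properties.*

1. *Consider any capsule of radius $r$ whose axis lies within distance $3\sqrt{\Delta_0}$ of $y_0$. All but $\alpha m$ constraints hold throughout this capsule. Also, some subproblem with at most $\alpha m$ constraints has the same solution as the full problem.*
2. *Suppose every working set has at most $(1-\alpha)m$ constraints. Then for every $t<T^\star-1-4/\lambda^2$, the solver's answer satisfies (T1) and (R), and*
$$f(y_t)-f^\star>\Delta_0/4 .$$

*If $\mu=\epsilon$, the answers are tangent.*

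We prove Theorem 4.1 in Appendix D.

The first property says that the instance is favorable to working sets: regions of radius $r$ are cheap, and one exact solve of a small subproblem would suffice. The second says that much larger working sets cannot improve on the guarantee of Algorithm 1. For the gap test alone, Theorems 3.1 and 4.1 identify the worst-case count as

$$T^\star=\frac{\sqrt{\Delta_0}}{r}\times\begin{cases}\sqrt{2\epsilon}&\text{if }\epsilon\le1/2,\\[2pt] 1/\sqrt{2(1-\epsilon)}&\text{if }\epsilon\ge1/2.\end{cases}$$

The additive error is at most $5$ in the first case and $1+(1-\epsilon)^{-2}$ in the second.

The proof combines three ideas. First, the solver spends its tolerance on violating one omitted constraint, which limits the weight that any feasible point can place on that answer. Second, every later answer is exactly tight on that constraint. Later answers therefore cannot offset the error, and no combination of answers improves on successive line searches by more than a lower-order term. Third, a system of equations prevents an $N$-product algorithm from finding feasible points outside the span of $y_0$ and the answers.

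The theorem also shows how accurate a solver must be. Apply it with $r=\xi^{3/2}\sqrt{2\Delta_0}$ and $\sigma=\epsilon=K\xi\le1/2$, where $K\ge3$. A stopping rule that accepts every answer with relative gap $K\xi$ can require $\sqrt K/\xi-5$ iterations. Any rule that guarantees progress of order $\xi$ for all solvers must therefore reject some answers with relative gap $O(\xi)$, whatever its nominal tolerance.

### 4.3 Choosing the tolerance

BlitzWS models the time for an iteration as $C_1+C_2/\epsilon$, where $C_1$ is the setup time and $C_2$ is proportional to the subproblem size. Hold $r$ and $C_2$ fixed, and use the gap test alone. Within the range of our theorems, the worst-case total time is $T^\star(C_1+C_2/\epsilon)$ to leading order.

If $C_2\le C_1/2$, this expression is minimized at $\epsilon=C_2/C_1$, which divides time equally between setup and solving. Otherwise the minimizer solves $C_1\epsilon^2+3C_2\epsilon=2C_2$, and it never exceeds $2/3$.

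### 4.4 Relation to prior results

The closest result is (2). The use of a feasible iterate and a line search to guarantee progress comes from Johnson and Guestrin (2015, 2016, 2018). Our proof of the upper bound in Theorem 2.2 reuses their calculation. Rakotomamonjy et al. (2022) proved convergence of a related algorithm when the solver's errors decay. We know of no earlier lower bound that relates subproblem accuracy to the number of working set iterations.

Condition (T2) resembles the relative error criteria used in proximal methods (Rockafellar, 1976; Monteiro and Svaiter, 2013). Barré et al. (2023) gave tight analyses of particular inexact proximal methods. For first-order oracles, Devolder et al. (2014) showed that acceleration necessarily increases sensitivity to error. Theorem 4.1 has a similar message. It concerns an oracle that solves a global relaxation, however, and it determines the iteration count up to an additive constant.

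Carmon et al. (2020) showed that about $(R/r)^{2/3}$ minimizations over balls of radius $r$ are necessary and sufficient when the solution is at distance $R$. The same exponent appears in the $1/\xi$ iterations of BlitzWS. Their lower bound does not depend on the solver's accuracy. Ours raises the exponent for working set algorithms to $1$ at every fixed gap tolerance.

The final step of our proof is a resisting oracle argument in the style of Nemirovsky and Yudin (1983).

## 5 Solvers that avoid the lower bound

In Theorem 4.1, the solver's primal point violates a constraint that its dual point satisfies. Excluding this behavior recovers the original rate.

Assume that omitted terms are replaced by affine pieces. Let $E_t$ be the set on which every omitted term equals its replacement. We call an answer *anchored* if $L_t'\ge L_{t-1}$ and $z_t$ lies on a segment from $x_t'$ to a point of $E_t$.

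A dual ascent method started from the previous lower bound gives anchored answers when it sets $z_t=x_t'$, as is usual for support vector machines. The same holds for the lasso when $z_t$ is obtained by scaling $x_t'$ toward the origin.

**Theorem 5.1 (Convergence bound for anchored solvers).** *Given $\xi\in(0,1]$, run Algorithm 1 with $\bar\theta=\xi$ and $r=(2\xi)^{3/2}\sqrt{\Delta_{t-1}}$. Let $q_t$ be whichever of $q_t'$ and $\frac12(q_{t-1}+q_t')$ has the larger minimum. Then every anchored answer that satisfies (T1) gives*

$$\Delta_t\le\bigl(1-(1-\epsilon)\xi\bigr)\Delta_{t-1}.$$

We prove this in Appendix E. The idea of averaging quadratic lower bounds is taken from Drusvyatskiy et al. (2018).

## 6 Discussion

The guarantee for BlitzWS with approximate solutions is tight, and its dual progress condition is essential. After a small change to the region, the condition can absorb a slack of order $\xi$. Larger slack has a cost that we determined up to an additive constant, and no choice of working sets avoids it. To use a fixed gap tolerance at the original rate, an algorithm must assume something about its solver, as in §5.

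Our lower bound uses an adversarial solver. This is the appropriate model for a guarantee that covers every solver, but it does not predict the behavior of a particular one. The extension to $N$-product algorithms relies on exact feasibility of the iterates. Finally, we have not determined the exact iteration count when $8r^2\ge\mu^3\Delta_0$.

## References

M. Barré, A. Taylor, and F. Bach. Principled analyses and design of first-order methods with inexact proximal operators. *Mathematical Programming*, 2023.

Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.

O. Devolder, F. Glineur, and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 2014.

D. Drusvyatskiy, M. Fazel, and S. Roy. An optimal first order method based on optimal quadratic averaging. *SIAM Journal on Optimization*, 2018.

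T. B. Johnson and C. Guestrin. Blitz: A principled meta-algorithm for scaling sparse optimization. *ICML*, 2015.

T. B. Johnson and C. Guestrin. Unified methods for exploiting piecewise linear structure in convex optimization. *NIPS*, 2016.

T. B. Johnson and C. Guestrin. A fast, principled working set algorithm for exploiting piecewise linear structure in convex problems. arXiv:1807.08046, 2018.

M. Massias, A. Gramfort, and J. Salmon. From safe screening rules to working sets for faster Lasso-type solvers. arXiv:1703.07285, 2017.

M. Massias, A. Gramfort, and J. Salmon. Celer: A fast solver for the Lasso with dual extrapolation. *ICML*, 2018.

R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*, 2013.

A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

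A. Rakotomamonjy, R. Flamary, G. Gasso, and J. Salmon. Convergent working set algorithm for Lasso with non-convex sparse regularizers. *AISTATS*, 2022.

R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization*, 1976.

## Appendix A. Proof of Lemma 2.1

The bracket in (1) is at most

$$\frac1{1-\beta}-\frac{1-\xi}{1-2\beta}=\frac{\xi(1-\beta)-\beta}{(1-\beta)(1-2\beta)} .$$

This is positive only if $\beta<\xi$. It is at most $\xi$ whenever $2\xi(1-\beta)\le1$. The first claim follows.

If $D\ge\xi$, the bracket is at most $D$, so $\tau(\beta)\le\beta d$. Since $\tau(\beta)>0$ for small $\beta$, the first tip of the capsule is exactly $y$. The second tip lies at least one diameter farther toward $x$. The second claim follows. ∎

## Appendix B. Proof of Theorem 2.2

**Upper bound.** Write $x,y,\Delta$ for the state before iteration $t$, and let $z=z_t$. For $\theta\in[0,1]$, let $p_\theta=y+\theta(z-y)$. Strong convexity and $q_{t-1}\le f_t\le f$ give

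$$f_t(p_\theta)-f_t(z)\le G(\theta):=(1-\theta)\left[\Delta-\tfrac\theta2\|z-y\|^2-\tfrac12\|z-x\|^2\right].$$

For $\theta\in(0,1)$ and $\beta=\theta/(1+\theta)$, we have the identity

$$\theta\|z-y\|^2+\|z-x\|^2=\tfrac{1-\beta}{\beta^2}\|p_\theta-\beta x-(1-\beta)y\|^2+\beta d^2 .$$

By (1), it follows that $G(\theta)>(1-\xi)\Delta$ exactly when $p_\theta\in B(\beta)$.

Let $\theta^*$ be the least $\theta$ with $G(\theta)\le(1-\xi)\Delta$. It exists because $G(1)=0$. If $\theta^*=0$, then $f(y)-f_t(z)\le G(0)$ directly. Otherwise $f(p_\theta)=f_t(p_\theta)$ for $0<\theta<\theta^*$, and lower semicontinuity gives $f(p_{\theta^*})-f_t(z)\le G(\theta^*)$. In both cases $f(y_t)-f_t(z)\le(1-\xi)\Delta$. Adding (T1) proves the bound.

**A family of runs.** Take positive numbers $\Delta_t,P_t$ for $0\le t\le T$, and let $c_t=\Delta_t-P_t$. Assume

$$P_t=\xi\Delta_t\ \text{ for }t<T,\qquad c_0>c_1>\dots>c_T>c_{T+1}:=0 .$$

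We construct a run with gaps $\Delta_t$. In $\mathbb R^{T+1}$, with $\gamma>0$ small, let

$$\psi(u)=\tfrac12\|u\|^2+\gamma^{-1}\sum_{j=1}^{T+1}c_ju_j .$$

The constraints $u\le0$ and $\sum_ju_j\ge-\gamma$ define a simplex $Q$, with vertices $0$ and $z_j=-\gamma e_j$. For each $j$, we add the constraint $u_j\ge0$ and call it *wall $j$*. Set

$$y_0=0,\qquad x_t=\sqrt{2P_t}\,e_{t+1},\qquad q_t(u)=-\Delta_t+\tfrac12\|u-x_t\|^2 .$$

The function $\psi-q_t$ is affine. Its value is $c_t$ at $0$ and $c_t-c_j-\gamma\langle e_j,x_t\rangle$ at $z_j$. For small $\gamma$, it is therefore nonnegative on the part of $Q$ that satisfies walls $1,\dots,t-1$. For $t\ge1$, it vanishes at $z_t$.

By linear programming duality, $q_t$ equals $\psi$ plus affine minorants of these constraints only. For $t\ge1$, complementary slackness shows that $(z_t,q_t)$ is tangent. We initialize with $q_0$.

Suppose the state before iteration $t$ is $(0,q_{t-1})$. By Lemma 2.1, the capsule lies in $\{u_t>0\}$, so wall $t$ is omitted. The capsule also contains a ball that is tangent to $\{u_t=0\}$ at $0$ and does not depend on $\gamma$. For small $\gamma$, every other constraint is violated somewhere in this ball, and so is included.

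The solver may therefore return $(z_t,q_t)$. Wall $t$ forces $y_t=0$, and the new gap is $\Delta_t$. Moreover,

$$f_t(z_t)-L_t=P_t+\tfrac12\gamma^2,\qquad\tfrac12\|z_t-x_{t-1}\|^2=\tfrac12\bigl(\sqrt{2P_{t-1}}+\gamma\bigr)^2 .$$

For small $\gamma$, then, (T1) holds if $P_t<\epsilon\Delta_{t-1}$, and (T2) holds if $\Delta_{t-1}-\Delta_t>(1-\epsilon)P_{t-1}$.

**Choosing the sequences.** Let $\Delta_0=1$, and let $\nu>0$ be small.

- For part 1, take $T=1$, $P_1=\epsilon-\nu$, and $\Delta_1=1-\xi+\epsilon-2\nu$. The stall was shown in §2.3.
- For the first claim of part 2, take $T=1$, $P_1=\epsilon\xi$, and $\Delta_1=1-\xi+\epsilon\xi-\nu$.
- For the second claim, take $\Delta_t=\varrho^t$ and $P_t=\xi\varrho^t$.

Each choice satisfies the required inequalities. ∎

## Appendix C. Proof of Theorem 3.1

**One iteration.** Scale so that $\Delta_{t-1}=1$, and write $x,y,z$ for $x_{t-1},y_{t-1},z_t$. The assumption on $r$ gives $\bar\theta\le\lambda\mu/(1-\epsilon)\le2\mu\le1$. Define

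$$w=\min\{\|z-x\|,\|z-y\|\},\qquad\theta=\min\{\bar\theta,r/w\},$$

with $\theta=\bar\theta$ if $w=0$.

The point $y+\theta(z-y)$ is within distance $r$ of $y$ or of $y+\theta(x-y)$. It therefore lies in the equivalence region. By strong convexity,

$$\Delta_t\le(1-\theta)\bigl(f(y)-L_t\bigr)+\theta\bigl(f_t(z)-L_t\bigr)-\tfrac12\theta(1-\theta)w^2 .$$

Applying (T1) and (R), we obtain

$$1-\Delta_t\ge\theta(1-\epsilon)+\tfrac12\theta(1-\theta)w^2+(1-\theta)(1-\epsilon)\left[\tfrac12w^2-\sigma\right]_+ . \tag{3}$$

If $\theta=\bar\theta$, the first term equals $\kappa r$, and we are done.

Otherwise $\theta=r/w$, and the first two terms sum to $rk(w)-\frac12r^2$, where

$$k(w)=\frac{1-\epsilon}{w}+\frac w2 .$$

Let $w_0=\sqrt{2\mu}\le1$, so that $k(w_0)=\kappa$. The function $k$ decreases until its minimum at $\sqrt{2(1-\epsilon)}\ge w_0$. Thus $k(w)\ge\kappa$ if $w\le w_0$ or if $\mu=1-\epsilon$.

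In the remaining case, $\mu=\sigma$ and $w>w_0$. Then

$$r\bigl(\kappa-k(w)\bigr)\le(1-\epsilon)(w-w_0)\,r/w_0^2 ,$$

while the last term of (3) is at least $(1-\epsilon)(w-w_0)(w_0-r)$. Our assumption says that $r\le w_0^3/2$, so $r/w_0^2\le w_0/2\le w_0-r$. Hence $1-\Delta_t\ge\kappa r-\frac12r^2$ in every case.

**Counting iterations.** Return to the original scale. The assumption $8r^2<\mu^3\Delta_0$ gives

$$T^\star>\frac4{\lambda\mu}\ge\frac8{\lambda^2}, \tag{4}$$

and in particular $\kappa^2T^\star>2$. While $\Delta_{t-1}>\Delta_0/4$, concavity of the square root gives

$$\sqrt{\Delta_{t-1}}-\sqrt{\Delta_t}\ge\frac{\kappa r}2-\frac{r^2}{2\sqrt{\Delta_0}}=\frac{\sqrt{\Delta_0}}{2T^\star}\left(1-\frac1{\kappa^2T^\star}\right).$$

The number of such iterations is therefore at most $T^\star+2/\kappa^2+1$. Finally, $2/\kappa^2=4\mu/\lambda^2\le2/\lambda^2$. ∎

## Appendix D. Proof of Theorem 4.1

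Scale so that $\Delta_0=1$. Let $c=4/\lambda^2\ge4$, and let $T$ be the largest integer below $T^\star-c-1$. By (4), we have $T\ge1$, and we can choose $r'>r$ so that $T':=1/(\kappa r')$ satisfies

$$T'>2c\qquad\text{and}\qquad T'>T+c+1 .$$

Let $\nu=c/T'<1/2$.

### D.1 A scalar recurrence

Set $H_0=1$, and for $1\le t\le T$ define

$$w_t=(1-\nu)\sqrt{2\mu H_{t-1}},\qquad a_t=(\epsilon-\mu)H_{t-1},\qquad\theta_t=r'/w_t,$$

$$H_t=(1-\theta_t)H_{t-1}+\theta_ta_t .$$

Equivalently, $H_t=H_{t-1}-\delta\sqrt{H_{t-1}}$, where $\delta=1/(T'-c)<1/2$.

Suppose $u=\sqrt{H_{t-1}}>1/2$. Then $\sqrt{H_t}\ge u-\delta$, and so

$$u-\sqrt{H_t}=\frac{\delta u}{u+\sqrt{H_t}}\le\frac{\delta u}{2u-\delta}\le\frac\delta{2-2\delta}=\frac1{2(T'-c-1)}<\frac1{2T}.$$

By induction, $H_t>1/4$ for all $t\le T$.

It follows that $w_t>\frac12\sqrt{\mu/2}$. Since $r'<1/(2c\kappa)=\frac\lambda4\sqrt{\mu/2}$, we have $0<\theta_t<1$.

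Finally, $\frac12w_t^2\le\mu H_{t-1}-\mu\nu/4$ and $\mu\nu/4=\frac12T'r'^2$. Therefore

$$\tfrac12w_t^2+\tfrac12(t-1)r'^2\le\mu H_{t-1}-\tfrac12r'^2. \tag{5}$$

### D.2 The instance

Choose $\gamma>0$ with $8\gamma^2\le r'^2$ and $H_T-2\gamma^2>1/4$. Let $\ell=N+T+1$, taking $N=0$ for a hull algorithm. Points have the form

$$x=(g,s,v,h)\in\mathbb R\times\mathbb R\times\mathbb R^J\times\mathbb R^\ell .$$

The objective and constraints are

$$\psi(x)=\tfrac12\|x\|^2+\frac{1-\gamma^2}{\gamma}|s|,\qquad g=\gamma,\qquad Mx=0,\qquad v_j\le r'\quad(1\le j\le J).$$

Each equation is written as two inequalities, so $m=J+2\ell+2$. We call the last $J$ constraints *walls*.

The matrix $M$ has $\ell$ rows and lies in a small open neighborhood of $[\,0\ \ I\,]$. We take this neighborhood so small that whenever $\|(g,s,v)\|\le2$, the equation $Mx=0$ has a unique solution $h$, and $\|h\|\le\gamma$.

The starting point is $y_0=(\gamma,\gamma,0,0)$, and we will ensure that $My_0=0$. The initial lower bound is $q_0(x)=\frac12\|x\|^2$. The initial gap is $\psi(y_0)=1$. Taking $s=0$ and $v=0$ shows that $f^\star\le\gamma^2$.

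Choose $J$ so large that

$$\alpha m>2\ell+2+T+\frac{18}{(r'-r)^2}. \tag{6}$$

A capsule as in property 1 violates wall $j$ only if an endpoint of its axis has $v_j>r'-r$. Both endpoints have $\|v\|\le3$, so this occurs for at most $18/(r'-r)^2$ walls. Also, the subproblem with no walls has a solution of norm at most $\sqrt2\gamma<r'$, and this solution satisfies every wall. This proves property 1.

### D.3 The solver

By (6), working set $t$ omits some wall $j_t\notin\{j_1,\dots,j_{t-1}\}$. The solver returns $q_t'=q_0$ and

$$z_t=\Bigl(\gamma,\ \gamma a_t,\ w_te_{j_t}+r'\sum_{i<t}e_{j_i},\ h_t\Bigr),$$

where $h_t$ solves $Mz_t=0$. By (5), the first three blocks have combined norm at most $2$, so $\|h_t\|\le\gamma$.

The point $z_t$ satisfies every constraint except wall $j_t$. The bound $q_0$ is valid for every subproblem, since $q_0\le\psi$. From (5) and the choice of $\gamma$,

$$\tfrac12\|z_t\|^2\le\mu H_{t-1}-2\gamma^2,\qquad\psi(z_t)\le\epsilon H_{t-1}-2\gamma^2. \tag{7}$$

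If $\mu=\epsilon$, then $a_t=0$. In that case $z_t\in\partial\psi(z_t)$, and the answer is tangent.

### D.4 Feasible combinations of answers

Write $z_0=y_0$ and $a_0=1$. We claim that every feasible $y\in\operatorname{span}\{z_0,\dots,z_t\}$ satisfies

$$f(y)-f^\star\ge H_t-2\gamma^2. \tag{8}$$

Let $y=\sum_{i=0}^t\omega_iz_i$ and $\Omega_i=\omega_0+\dots+\omega_i$. The coefficients may have either sign. The constraint $g=\gamma$ gives $\Omega_t=1$. For $i\ge1$, wall $j_i$ then gives $\omega_iw_i+r'(1-\Omega_i)\le r'$, or equivalently

$$\Omega_{i-1}\ge(1-\theta_i)\Omega_i .$$

We show by induction that $\sum_{k\le i}\omega_ka_k\ge\Omega_iH_i$. This is an equality for $i=0$. For $i\ge1$, using $H_{i-1}\ge a_i$, we have

$$\sum_{k\le i}\omega_ka_k\ \ge\ \Omega_ia_i+\Omega_{i-1}(H_{i-1}-a_i)\ \ge\ \Omega_i\bigl[a_i+(1-\theta_i)(H_{i-1}-a_i)\bigr]=\Omega_iH_i .$$

Thus the $s$-coordinate of $y$ is at least $\gamma H_t$, and $f(y)\ge(1-\gamma^2)H_t\ge H_t-\gamma^2$. Since $f^\star\le\gamma^2$, this proves (8).

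Suppose now that $y_t\in\operatorname{span}\{z_0,\dots,z_t\}$ for every $t\le T$. Then (8) gives $f(y_t)-f^\star>1/4$. It also gives $\Delta_{t-1}\ge H_{t-1}-2\gamma^2$. By (7), condition (T1) holds and the right side of (R) is nonpositive. This proves property 2.

For a hull algorithm, we take $M=[\,0\ \ I\,]$. The span condition holds because $x_0$ and every $x_t'$ equal $0$.

### D.5 Confining $N$-product algorithms to the span

A product with $A$ reveals at most a vector $Mu$, and a product with $A^{\mathsf T}$ reveals at most a vector $M^{\mathsf T}p$. We treat each $y_t$ as one more query $u$. There are at most $N+T$ queries in total.

We start from $M=[\,0\ \ I\,]$ and adjust $M$ during the run. Let $U$ be the span of $y_0$, the solver's points, and the queries $u$ so far. Let $V$ be the span of the queries $p$. We never change $M$ on $U$ or $M^{\mathsf T}$ on $V$, so all earlier answers remain valid. We maintain the invariant

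$$U\cap\ker M=\operatorname{span}\{z_0,\dots,z_t\},$$

where $z_t$ is the solver's latest point.

A query $p$, or a query $u\in U$, leaves both sides unchanged. A new point from the solver is computed with the current $M$. It lies in $\ker M$, so adding it to $U$ preserves the invariant.

Now consider a query $u\notin U$. If $Mu\notin M(U)$, adding $u$ to $U$ leaves $U\cap\ker M$ unchanged. Otherwise, we first perturb $M$. Each query raises $\dim M(U)+\dim V$ by at most one, so this sum is less than $\ell$. We can therefore choose

$$\eta\in V^\perp\setminus M(U),\qquad\zeta\in U^\perp\ \text{ with }\ \langle\zeta,u\rangle=1 .$$

Add to $M$ a nonzero multiple of $\eta\zeta^{\mathsf T}$, small enough to stay in the neighborhood from D.2. This preserves all earlier answers and ensures that $Mu\notin M(U)$.

Because the algorithm is deterministic, it produces the same run on the final matrix. Each feasible $y_t$ belongs to $U\cap\ker M$ immediately after it is named, and hence to $\operatorname{span}\{z_0,\dots,z_t\}$. By D.4, this completes the proof. ∎

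## Appendix E. Proof of Theorem 5.1

Scale so that $\Delta_{t-1}=1$, and write $x,y$ for $x_{t-1},y_{t-1}$. Let $w=\|x_t'-x\|$ and $\theta=\min\{\xi,r/w\}$, with $\theta=\xi$ if $w=0$.

By (C2), the set $E_t$ is an intersection of sublevel sets of convex functions, so it is convex. It contains the equivalence region, and hence both $y$ and $y+\theta(x_t'-y)$.

Let $z_t\in[x_t',p]$ with $p\in E_t$. Then $y+\theta(z_t-y)$ is a convex combination of $y+\theta(x_t'-y)$ and $y+\theta(p-y)$. It therefore lies in $E_t$, where $f=f_t$.

The minimum of $\frac12(q_{t-1}+q_t')$ is $\frac12(L_{t-1}+L_t')+w^2/8$. Since $L_t'\ge L_{t-1}$, we have $L_t\ge\max\{L_t',\,L_{t-1}+w^2/8\}$. Convexity and (T1) now give

$$\Delta_t\le(1-\theta)\left(1-\tfrac18w^2\right)+\theta\epsilon .$$

If $\theta=\xi$, the result follows. Otherwise $w>r/\xi=\sqrt{8\xi}$, and so

$$1-\Delta_t\ge\theta(1-\epsilon)+(1-\theta)\xi\ge(1-\epsilon)\xi .\qquad∎$$
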